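\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\seqth}{\mathcal{T}_{\mathsf{seq}(\Z)}}
\newcommand{\ecat}{\mathcal{E}_{\mathsf{cat}}}
\newcommand{\eseq}{\mathcal{E}_{\mathsf{seq}(\Z)}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\scope}{\;\bullet\;}

\title{\textsc{Deciding Sequences, One Letter at a Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furia showed that validity is in PSPACE for the universal fragment of a theory of integer sequences with concatenation, Presburger arithmetic on elements, and regular constraints built from integer constants and a wildcard.
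His proof relies on the polynomial-space decidability of word equations with regular constraints.
We give a short proof of the whole theorem, including the part about word equations.
The equations are solved by repeating a single operation, which absorbs every run of one letter into the letter on its left.
It takes the place of both compression operations in Je\.z's recompression method, and an averaging argument keeps the number of symbols in the equations quadratic.
The only results used without proof are Savitch's theorem and the translation of regular expressions into automata.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}
The contents of a list, a stack, or a queue form a sequence, and reasoning about programs that use them involves both concatenation and arithmetic on the stored values.
Furia's theory $\seqth$ combines the two with regular constraints, given by expressions over integer constants and a wildcard.
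His main theorem places the validity problem for its universal fragment in PSPACE \cite[Theorem 4]{Furia}.

The original proof writes integers in unary, simulates arithmetic by concatenation, and invokes the theorem of Makanin and Plandowski, extended to regular constraints \cite{Makanin,Plandowski,DGH}.
Nearly all the difficulty lies in that last step.
Since word equations are themselves formulas of $\seqth$, every complete proof has to solve them.
The simplest method we know of in the literature is Je\.z's \emph{recompression} \cite{Jez,JezSurvey,DJP}.
It has two operations, one for pairs of distinct letters and one for runs of equal letters, and each has its own procedure for occurrences that cross the boundary of a variable.

This paper keeps the plan of recompression and shows that one operation is enough.
To \emph{eliminate} a letter $a$, regard every maximal factor $ba^j$, with $b \neq a$, as a new letter.
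All occurrences of $a$ disappear from the equations.
In exchange, a variable may have to release one letter, but only if one of its occurrences is followed by $a$ in the solution.
Each occurrence is followed by at most one letter, so the costs of all possible choices of $a$ have a bounded sum, while the gains add up to the number of letters in the equations.
Long equations can therefore always be shortened.

One further ingredient, a pumping argument for linear systems, is used twice.
It bounds the exponents $j$, and it bounds the integers on which a formula performs arithmetic.
These integers can then be guessed, so that arithmetic needs no encoding.
We obtain Furia's bound for the same fragment by a different procedure, which also accepts integer constants written in binary.

\paragraph{Paper outline.}
Section \ref{sec:concatenation} solves word equations with regular constraints.
Section \ref{sec:sequences} defines $\seqth$ and derives the main result, Theorem \ref{th:main}.
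Section \ref{sec:related} compares the proof with earlier ones and identifies the ideas it borrows, and Section \ref{sec:future} raises two questions.

\section{Equations over Concatenation}
\label{sec:concatenation}
After some preliminaries (Section \ref{sec:preliminaries}), we give a procedure for word equations and prove it correct (Section \ref{sec:elimination}).

Our procedures are nondeterministic: they reject when a check fails, and they accept an input iff some run accepts.
By Savitch's theorem \cite{Savitch}, if such a procedure uses polynomial space, then both the set it accepts and the complement of that set are in PSPACE.

\subsection{Preliminaries}
\label{sec:preliminaries}

\subsubsection{Words, Types, and Systems}
Let $A$ be a finite alphabet, $\mu$ a morphism from $A^*$ to the monoid of Boolean $q \times q$ matrices, and $M \triangleq \mu(A^*)$; thus $|M| \leq 2^{q^2}$.
In Section \ref{sec:sequences}, these matrices will describe the automata of the regular constraints.

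Take disjoint countable sets $\Gamma \supseteq A$ of \emph{letters} and $\Omega$ of \emph{variables}.
Extend $\mu$ to a morphism $(\Gamma \cup \Omega)^* \to M$ so that each element of $M$ is the image of infinitely many letters and infinitely many variables.
We call $\mu(w)$ the \emph{type} of $w$.
A \emph{substitution} is an endomorphism of $(\Gamma \cup \Omega)^*$ that preserves types.
The empty word is $\epsilon$, and $\N$ includes $0$.

A \emph{system} $E$ is a finite list of equations $U \doteq V$ whose \emph{sides} $U, V$ are in $(\Gamma \cup \Omega)^*$.
A \emph{solution} is a substitution $\sigma$ that fixes the letters, maps the variables into $\Gamma^*$, and satisfies $\sigma(U) = \sigma(V)$ for every equation.
Variables absent from $E$ are immaterial, as each can be mapped to a letter of its type.
The \emph{weight} of $\sigma$ is the sum of the lengths $|\sigma(U)|$ over the equations $U \doteq V$ of $E$.

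If the letters of a solvable system all belong to $A$, then it has a solution with values in $A^*$: replace each letter outside $A$ by a word over $A$ of the same type.

A system is \emph{$n$-small} if it has at most $n$ equations, at most $n$ occurrences of variables, and at most $n^2+n$ occurrences of letters.

\subsubsection{Linear Systems}

\begin{proposition}[Pumping] \label{prop:pumping}
Let $C \in \Z^{r \times d}$, $c \in \Z^r$, and $B \in \N$ satisfy $|c_i| + \sum_j |C_{ij}| \leq B$ for all $i$, and let $g$ be an element of a finite monoid $G$.
For every $e \in \N^d$ with $Ce = c$ there is $e' \in \N^d$ such that
\[
Ce' = c, \qquad g^{e'_j} = g^{e_j} \text{ for all } j, \qquad \sum_j e'_j < (2B+1)^r\, |G|^d .
\]
\end{proposition}
\begin{proof}
Walk from $0$ to $e$ by unit increments, increasing coordinate $j$ at the times $k/e_j$ for $1 \leq k \leq e_j$, with ties broken arbitrarily.
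A point $p$ visited at time $t \in [0,1]$ has $|p_j - te_j| \leq 1$ for all $j$.
Hence the integer vector $Cp = tc + C(p - te)$ lies in $[-B,B]^r$, and the label $(Cp, g^{p_1}, \ldots, g^{p_d})$ takes at most $(2B+1)^r |G|^d$ values along the walk.

The label after an increment depends only on the preceding label and on the coordinate increased.
So we can delete the increments between two equal labels without changing any later label.
Do this until all labels are distinct, and let $e'$ be the endpoint of the remaining walk.
\end{proof}

\subsection{Deciding Systems by Letter Elimination}
\label{sec:elimination}

\subsubsection{$\ecat$: A Decision Procedure for Systems}
Given a letter $a$, a \emph{syllable} is a word $ba^j$ with $b \in \Gamma \setminus \{a\}$ and $j \in \N$.
Cutting before each letter other than $a$ shows that every word over $\Gamma$ has a unique factorization
\begin{equation} \label{eq:factorization}
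a^k \beta_1 \cdots \beta_m \qquad (k, m \in \N;\ \beta_1, \ldots, \beta_m \text{ syllables}).
\end{equation}

Let $E$ and $E'$ be systems with equally many equations.
We write $E \to E'$ if there are a letter $a$ and substitutions $\tau, h$ as follows.
\begin{enumerate}
\item[(E1)] $\tau$ fixes the letters and maps each variable $x$ of $E$ to a word of the form $a^i$, $a^i x'$, or $a^i x' \beta$.
The exponent $i \in \N$, the variable $x'$, and the syllable $\beta$ depend on $x$.
\item[(E2)] $h$ maps each letter of $E'$ to a syllable and fixes all other symbols.
It need not be injective.
\item[(E3)] For each equation $U \doteq V$ of $E$ and the corresponding equation $U' \doteq V'$ of $E'$, there is $k \in \N$ with
\[
\tau(U) = a^k\, h(U') \qquad\text{and}\qquad \tau(V) = a^k\, h(V').
\]
\end{enumerate}
A \emph{witness} for $E \to E'$ lists $a$, the images in (E1) and (E2), and the numbers $k$, with all exponents of $a$ written in binary.

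The input of $\ecat$ consists of the matrices $\mu(a)$ for $a \in A$, a system $E$ with letters in $A$, and the types in $M$ of its variables.
The procedure fixes the least $n \geq 2$ for which $E$ is $n$-small, and repeats two steps.
\begin{enumerate}
\item If $E$ has no letters and all its variables have type $\mu(\epsilon)$, accept.
\item Guess an $n$-small system $E'$ and a witness for $E \to E'$ within the bound of Proposition \ref{prop:witness} below.
Check the witness and replace $E$ by $E'$.
\end{enumerate}

\paragraph{Example.}
Ignore types and consider $xab \doteq abx$, solved by $x = abab$.
To eliminate $a$, take $\tau(x) = ax'b$, which gives $a\,x'\,(ba)\,(b) \doteq a\,(ba)\,x'\,(b)$.
With $h(c) = ba$ and $h(d) = b$, the new equation is $x'cd \doteq cx'd$, solved by $x' = c$.
The weight has dropped from $6$ to $3$.

\subsubsection{Correctness and Complexity}

\begin{proposition}[Soundness] \label{prop:soundness}
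If $E \to E'$ and $E'$ is solvable, then so is $E$.
\end{proposition}
\begin{proof}
Let $\sigma'$ solve $E'$.
Let $\rho$ be the substitution that fixes the letters and maps each variable $y$ to $h(\sigma'(y)) \in \Gamma^*$.
The compositions $\rho h$ and $h \sigma'$ agree on letters and on variables, so they are equal.
By (E3),
\[
\rho\tau(U) = a^k\, h\sigma'(U') = a^k\, h\sigma'(V') = \rho\tau(V)
\]
for every equation of $E$.
Thus $\rho\tau$ solves $E$.
\end{proof}

The next proposition is the core of the proof.

\begin{proposition}[Progress] \label{prop:progress}
If an $n$-small system $E$ has a solution $\sigma$ of positive weight, then $E \to E'$ for some $n$-small system $E'$ that has a solution of smaller weight.
\end{proposition}
\begin{proof}
\emph{Choosing the letter.}
Say that a variable $x$ \emph{meets} a letter $a$ if some side of $E$ has the form $U_1 x U_2$ with $\sigma(U_2)$ beginning with $a$.
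Let $\gain(a)$ be the number of occurrences of $a$ in $E$, and let $\cost(a) \leq n$ be the total number of occurrences in $E$ of the variables that meet $a$.
A variable $x$ with $n_x$ occurrences meets at most $n_x$ letters, hence
\[
\sum_a \cost(a) \;\leq\; \sum_x n_x^2 \;\leq\; n^2 .
\]
Let $\ell \triangleq \sum_a \gain(a) \leq n^2+n$ be the number of occurrences of letters in $E$.
If $\ell > n^2$, choose $a$ with $\gain(a) > \cost(a)$.
Otherwise, choose any letter $a$ occurring in some $\sigma(U)$.
In both cases $a$ occurs in $\sigma(U) = \sigma(V)$ for some equation, and
\begin{equation} \label{eq:budget}
\ell - \gain(a) + \cost(a) \;\leq\; n^2+n .
\end{equation}

\emph{Eliminating it.}
For each variable $x$ of $E$, factor $\sigma(x) = a^i \beta_1 \cdots \beta_m$ as in (\ref{eq:factorization}) and define
\[
\begin{array}{lll}
\tau(x) \triangleq a^i & & \text{if } m = 0; \\[2pt]
\tau(x) \triangleq a^i x', & \rho(x') \triangleq \beta_1 \cdots \beta_m & \text{if $m > 0$ and $x$ does not meet $a$;} \\[2pt]
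\tau(x) \triangleq a^i x' \beta_m, & \rho(x') \triangleq \beta_1 \cdots \beta_{m-1} & \text{if $m > 0$ and $x$ meets $a$.}
\end{array}
\]
Here $x'$ is a fresh variable whose type is that of the (possibly empty) word $\rho(x')$, and $\tau, \rho$ fix all other symbols.
Both maps preserve types, and $\rho\tau(U) = \sigma(U)$ for each side $U$.

No variable $x'$ is immediately followed by $a$ in $\tau(U)$.
In the second case this is because $x$ does not meet $a$; in the third, because $\beta_m$ does not begin with $a$.
Consequently, $\tau(U)$ is a power $a^k$ followed by a product of syllables and variables.
Since $\rho$ maps these variables to products of syllables, applying $\rho$ to this expression gives exactly the factorization (\ref{eq:factorization}) of $\sigma(U)$.

Name the syllables $\beta$ by distinct letters $[\beta]$ with $\mu([\beta]) = \mu(\beta)$.
Obtain $U'$ from the above expression for $\tau(U)$ by dropping $a^k$ and replacing each syllable by its name.
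Obtain $\sigma'(x')$ from $\rho(x')$ by the same replacement.
Then $k$ is the leading exponent in the factorization of $\sigma(U)$, and $\sigma'(U')$ lists the names of its syllables.
For an equation $U \doteq V$ we have $\sigma(U) = \sigma(V)$, so both sides yield the same $k$, and $\sigma'(U') = \sigma'(V')$.
The equations $U' \doteq V'$ therefore form a system $E'$ solved by $\sigma'$, and $E \to E'$ with $h([\beta]) \triangleq \beta$ on the letters of $E'$.

\emph{Counting.}
The word $\sigma'(U')$ has one letter for each letter of $\sigma(U)$ other than $a$, so the weight decreases.
The numbers of equations and of occurrences of variables do not increase.
Finally, $E'$ has one letter for each occurrence in $E$ of a letter other than $a$, and one for each occurrence of a variable in the third case.
By (\ref{eq:budget}), $E'$ is $n$-small.
\end{proof}

\begin{proposition}[Short witnesses] \label{prop:witness}
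If $E \to E'$ and both systems are $n$-small, then there is a witness whose exponents have $O(n^2(\log n + q^2))$ bits.
\end{proposition}
\begin{proof}
Take any witness, treat its $O(n^2)$ exponents as unknowns, and keep everything else fixed.
Two words are equal iff they agree after all $a$'s are deleted, and they have equally long runs of $a$ (possibly empty) at the start and after each remaining symbol.
For the equalities in (E3), the first condition does not involve the unknowns.
The second is a system of $O(n^2)$ linear equations, in each of which the absolute values of the coefficients and of the constant add up to $O(n^2)$.
Whether $\tau$ and $h$ preserve types depends on an exponent $e$ only through $\mu(a)^e$.
Now apply Proposition \ref{prop:pumping} with $G = M$ and $g = \mu(a)$.
\end{proof}

\begin{proposition}[Decidability] \label{prop:words}
$\ecat$ runs in polynomial space, and it accepts iff its input system has a solution with values in $A^*$.
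\end{proposition}
\begin{proof}
As noted in Section \ref{sec:preliminaries}, we may allow values in $\Gamma^*$.
A system accepted in step 1 is solved by mapping its variables to $\epsilon$, so by Proposition \ref{prop:soundness} only solvable inputs are accepted.
Conversely, from a solvable input, Propositions \ref{prop:progress} and \ref{prop:witness} give a run that lowers the weight until it accepts.
Indeed, a system with a solution of weight $0$ passes the test in step 1.

Besides the input, only $E$, $E'$, and one witness are stored.
They involve $O(n^2)$ symbols.
Symbols matter only up to a type-preserving renaming of letters and of variables, so each is stored as a matrix and $O(\log n)$ further bits.
The type of a new symbol is guessed by multiplying matrices $\mu(a)$, $a \in A$, one at a time; this produces exactly the elements of $M$.
A witness is checked by comparing run lengths in binary and computing types by repeated squaring.
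\end{proof}

\section{The Theory of Integer Sequences}
\label{sec:sequences}
We recall the theory of \cite{Furia} (Section \ref{sec:syntax}) and decide its universal fragment (Section \ref{sec:decision}).

\subsection{Syntax and Semantics}
\label{sec:syntax}

\paragraph{Syntax.}
The terms and atoms of $\seqth$ are given by
\begin{align*}
\mathit{seq} \ &::=\ \mathit{var} \mid \langle \mathit{int} \rangle \mid \mathit{seq} \circ \mathit{seq} \\
\mathit{int} \ &::=\ k \mid \hd(\mathit{seq}) \mid \mathit{int} + \mathit{int} \mid \mathit{int} - \mathit{int} \\
\mathit{atom} \ &::=\ \mathit{seq} \doteq \mathit{seq} \mid R(\mathit{seq}) \mid \mathit{int} = \mathit{int} \mid \mathit{int} < \mathit{int}
\end{align*}
where $k$ is an integer constant.
As in \cite[Section 3.2.1, step 7]{Furia}, a regular constraint $R$ is a regular expression over integer constants and the wildcard $\Z$; the expression is part of the input.
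Constants may be written in binary.
The two \emph{conversions} $\langle \cdot \rangle$ and $\hd$ are left implicit in \cite{Furia}, and we take the shorthands defined there to be expanded.
The \emph{universal fragment} consists of the sentences $\forall x_1, \ldots, x_v \scope \psi$ with $\psi$ a Boolean combination of atoms.

\paragraph{Semantics.}
Variables range over $\Z^*$.
The symbol $\doteq$ is equality of sequences and $\circ$ is concatenation, also written as juxtaposition.
The term $\langle t \rangle$ is the sequence with the single element $t$, while $\hd(s)$ is the first element of $s$, or $0$ if $s$ is empty.
The atom $R(s)$ holds iff $s$ matches $R$, where the wildcard matches any one integer.
Arithmetic has its usual meaning.

\subsection{Deciding the Universal Fragment}
\label{sec:decision}

\subsubsection{$\eseq$: A Decision Procedure for $\seqth$}
Given $\forall x_1, \ldots, x_v \scope \psi$, the procedure looks for an assignment that falsifies $\psi$.
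It introduces \emph{element variables} $z, z'$, which range over $\Z$ and stand for one-element sequences when they appear in a concatenation.
These and the sequence variables $y, y', y''$ are fresh at each use.

\begin{enumerate}
\item Guess truth values for the atoms that make $\psi$ false, and form the conjunction of the corresponding literals.

\item Remove the conversions, innermost first.
Replace $\langle t \rangle$ by $z$ and add the conjunct $z = t$.
Replace $\hd(s)$ by $z$ and add, by a guess, either $s \doteq zy$ or $s \doteq \epsilon \wedge z = 0$.

\item Replace each $\neg(s \doteq s')$, after possibly exchanging $s$ and $s'$, by one of
\[
s \doteq s'zy \qquad\text{and}\qquad s \doteq yzy' \,\wedge\, s' \doteq yz'y'' \,\wedge\, z < z' .
\]
Replace $\neg(t = t')$ by one of $t < t'$ and $t' < t$, and replace $\neg(t < t')$ by $t' < t+1$.

The conjunction now has the form $P \wedge W$.
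The part $P$ consists of linear equations and strict inequalities in the element variables.
The part $W$ consists of equations and possibly negated regular constraints on words made of sequence and element variables.

\item Guess values for the element variables within the bound of Proposition \ref{prop:elements} below.
Check $P$ and insert the values in $W$.
Let $K$ be the set of constants in the regular expressions.
Let $A$ consist of $K$, the guessed values, and the least natural number $\omega$ different from all of these.

\item Translate the regular expressions into nondeterministic automata over $A$ without $\epsilon$-transitions.
For $a \in A$, let $\mu(a)$ be the Boolean transition matrix of $a$ in their disjoint union.
A word $w \in A^*$ matches $R$ iff $\mu(w)$ connects an initial state of the automaton for $R$ to a final one.
Guess a type in $M = \mu(A^*)$ for each sequence variable, and check each regular literal of $W$ on the type of its argument.

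\item Run $\ecat$ on the equations of $W$.
\end{enumerate}

\subsubsection{Correctness and Complexity}
Two sequences differ iff one is a proper prefix of the other or they have different elements after a common prefix.
The other replacements in steps 1--3 restate the semantics.
Hence $\neg\psi$ is satisfiable iff some outcome $P \wedge W$ of these steps is.
No term is duplicated, so every outcome has polynomial size.
The next proposition justifies step 4.

\begin{proposition}[Small elements] \label{prop:elements}
If $P \wedge W$ is satisfiable, then it has a satisfying assignment in which the element variables have polynomially many bits and the sequence variables have values in $A^*$, with $A$ as in step 4.
\end{proposition}
\begin{proof}
Take a satisfying assignment, with values $v_1, \ldots, v_m$ for the element variables $z_1, \ldots, z_m$.
For each pair from $\{z_1, \ldots, z_m\} \cup K$, add to $P$ the relation $<$, $=$, or $>$ that holds in this assignment.
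Write each $z_i$ as a difference of two unknowns in $\N$, and each inequality $t < t'$ as $t + 1 + u = t'$ with a fresh unknown $u \in \N$.
This gives a solvable linear system of polynomial size in binary.
Proposition \ref{prop:pumping}, with the trivial monoid, yields values $v'_1, \ldots, v'_m$ that have polynomially many bits and satisfy the enlarged $P$.
In particular, $v_i = v_j$ iff $v'_i = v'_j$, and $v_i = k$ iff $v'_i = k$ for $k \in K$.

Form $A$ from the new values.
There is then a well-defined map $f : \Z \to A$ that fixes $K$, sends each $v_i$ to $v'_i$, and sends all other integers to $\omega$.
It maps $\Z \setminus K$ into $A \setminus K$.
Apply $f$ to every element of every value in the assignment.
Equations between words remain true.
Regular constraints keep their truth values, because an integer and its image match the same constants of $K$ and both match the wildcard.
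\end{proof}

\begin{theorem} \label{th:main}
Validity in the universal fragment of $\seqth$ is decidable in PSPACE.
\end{theorem}
\begin{proof}
An assignment over $A^*$ satisfies $W$ iff it solves the equations and its types pass the check in step 5.
By Proposition \ref{prop:words}, steps 5 and 6 accept iff there is such an assignment.
Together with Proposition \ref{prop:elements} and the discussion of steps 1--3, this shows that $\eseq$ accepts exactly the sentences that are not valid.

The guessed values, the alphabet $A$, and the automata have polynomial size.
Types are guessed as in the proof of Proposition \ref{prop:words}, and $\ecat$ runs in polynomial space.
Thus $\eseq$ runs in polynomial space, and Savitch's theorem completes the proof.
\end{proof}

\section{Related Work}
\label{sec:related}
Theorem \ref{th:main} and Proposition \ref{prop:words} are known results.
The contribution of this paper is the way they are proved, and specifically the use of letter elimination in Proposition \ref{prop:progress}.

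\paragraph{Word equations.}
Makanin \cite{Makanin} proved decidability, and Schulz \cite{Schulz} added regular constraints.
Plandowski \cite{Plandowski} obtained the PSPACE bound.
Diekert, Guti\'errez, and Hagenah \cite{DGH} established it for existential theories with regular constraints; our use of Boolean matrices follows theirs.

\paragraph{Recompression.}
The closest work is that of Je\.z \cite{Jez}, in particular his streamlined expositions \cite{JezSurvey,JezNotes} and the version with constraints by Diekert, Je\.z, and Plandowski \cite{DJP}.
Several ideas in Section \ref{sec:concatenation} come from there: releasing prefixes and suffixes of variables, naming factors by fresh letters of the same type, shortening a solution while the equations stay small, and choosing what to compress by counting occurrences.
So does the description of run lengths by a linear system, which \cite{Jez} offers as an alternative to the bound on the exponent of periodicity.
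Ciobanu, Diekert, and Elder \cite{CDE} replace these linear systems by partial commutation.

All these proofs compress pairs and runs separately, and must make both kinds of factor non-crossing before compressing them.
A syllable $ba^j$ covers both kinds at once.
What is left of the analysis of crossings is the observation that no variable is followed by $a$ in $\tau(U)$, and what is left of the size analysis is inequality (\ref{eq:budget}).
The argument applies to an arbitrary solution, including one with empty values, and uses no structural property of shortest solutions.
On the other hand, recompression proves more than is needed here: it describes all solutions \cite{Jez,DJP} and, without constraints, achieves nondeterministic linear space \cite{JezLinear}.
We claim neither.

\paragraph{Theories of sequences.}
Furia states his theorem together with a particular procedure, a translation into the theory of concatenation over four letters \cite{Furia}.
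We replace that procedure and do not re-verify its rewrite rules.
The PSPACE bound that it invokes \cite[Proposition 1]{Furia} is a special case of Theorem \ref{th:main}: read the letters as integers and restrict the variables by regular constraints.

Section \ref{sec:sequences} uses standard techniques.
Separating two theories by the equalities among their shared variables goes back to Nelson and Oppen \cite{NO}.
Je\.z, Lin, Markgraf, and R\"ummer \cite{JLMR} reduce sequence constraints over general element theories to word equations, which they then solve by citing the known algorithms.
They remove disequations as in our step 3, and the map $f$ in Proposition \ref{prop:elements} is an instance of their letter-to-letter reduction.

\paragraph{Other ingredients.}
Factorization (\ref{eq:factorization}) is the one behind Lazard elimination \cite[Chapter 5]{Lothaire}; we are not aware of an earlier decision procedure for word equations based on it.
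Bounds on solutions of linear systems are classical \cite{Papadimitriou}.
The proof of Proposition \ref{prop:pumping} follows the familiar pattern of keeping a walk near a segment and removing its cycles, as in Eisenbrand and Weismantel \cite{EW}, with monoid values added to the labels.

\section{Future Work}
\label{sec:future}
We have not tried to optimize the space bound, and it would be interesting to know whether eliminating several letters together can keep the number of symbols linear with an equally short proof.
Elimination also treats left and right differently.
A symmetric version might simplify the known algorithms for equations with reversal and for equations in free groups.

\end{document}
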